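# NEWTON–GMRES ALGORITHM WITH ZERO-MEAN ERRORS IN THE JACOBIAN: A CONTRACTION ESTIMATE INDEPENDENT OF THE KRYLOV DIMENSION

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The local convergence theorem of Choquet and Erhel for matrix-free Newton–GMRES(m) requires the accumulated error of the $m$ Jacobian–vector products to be small in norm. We remove this requirement for the zero-mean part of the errors, when its conditional covariance is bounded by a matrix $\Gamma$ fixed during each cycle. The governing quantity is $s=\operatorname{tr}(J^{-1}\Gamma J^{-\mathrm T})$, which measures a single product. Under accuracy conditions on the remaining errors and on the linear solver, a Newton step near a regular root contracts in mean square outside an event of probability $O(s)$ per cycle. The constants depend neither on $m$ nor on the dimension. If the errors also satisfy a fourth-moment condition and are spread over many directions, the factor for an accurate cycle is arbitrarily close to $\sqrt{s/(1-s)}$. Gaussian errors attain this factor, so the threshold $s=1/2$ is sharp in that regime.

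KEY WORDS: non-linear problem; approximate Jacobian; random perturbation; local convergence; restarting

## 1. INTRODUCTION

Large systems $F(u)=0$ in $\mathbb R^N$ are often solved by Newton iterations in which GMRES sees the Jacobian $J$ only through difference quotients. Choquet and Erhel [1] extended the local analysis of Brown [2] to GMRES restarted every $m$ steps. They write the last cycle as an exact cycle for perturbed data $\tilde J,\tilde F$, with residual $r$, and prove linear convergence in a ball of radius $\alpha$ around the root $u_*$ when

$$\|\tilde J-J\|\le\|F\|,\qquad \|\tilde F-F\|\le\alpha\|F\|,\qquad \|r\|\le\alpha\|F\|. \tag{1}$$

The radius must satisfy $M_1(\gamma+M)\alpha\le\frac12$ and $M_1(\gamma+6M)\alpha<1$. Here $M_1=\|J(u_*)^{-1}\|$, $M$ bounds $\|J\|$ and $\gamma$ is a Lipschitz constant of $J$.

Weaker conditions follow from the theory of inexact and perturbed Newton methods (see References 3–6) and of inexact Krylov methods [7]. These analyses still control the accumulated perturbation in norm. For $m$ equally accurate products they lead to an admissible error of order at most $1/(M_1\sqrt m)$ in each. For Monte Carlo errors, Willert, Chen and Kelley [8] show that sufficiently large samples track an ideal iteration for finitely many steps. A recent martingale analysis of iterative refinement [9] also proceeds through a norm condition, namely $\|J^{-1}(\tilde J-J)\|<\frac12$. No argument based on that norm alone can go further, since halving one singular value of $J$ already destroys convergence.

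Here we split each error into a zero-mean part and an arbitrary part, and impose no norm condition on the accumulated zero-mean part. We obtain a local contraction estimate which holds outside an event of controlled probability and is uniform in $m$ and $N$. It applies even when $\|J^{-1}(\tilde J-J)\|$ is arbitrarily large, and it gives back the local linear convergence of Reference 1 when there is no random part. For isotropic zero-mean errors the admissible size of each error becomes of order $\sqrt N/\|J^{-1}\|_F$, a gain of order between $\sqrt m$ and $\sqrt{mN}$. As in Reference 1, the progress of short GMRES cycles is an assumption. For unrestarted cycles with a small arbitrary part we prove it.

The Frobenius norm of the inverse occurs in first-order stochastic perturbation theory [10]. The condition $s<1$ is familiar from large deformed matrices with independent entries [11, 12], and the factor $1/(1-s)$ is derived for them by diagrammatic methods in Reference 11. Those results do not cover the Arnoldi process, where each direction, and possibly the law of each error, depends on all earlier errors. We handle this dependence with a matrix potential. The idea of following a potential through rank-one updates comes from the barrier method [13, 14].

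Section 2 describes the method and estimates one cycle. Section 3 contains the convergence theorem and its sharpness. Section 4 treats two difference schemes, one of which allows deterministic evaluation errors. Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order and $\mathbb E[Y;G]$ for $\mathbb E[Y\mathbf 1_G]$.

## 2. NUMERICAL METHOD

At a Newton iterate $u$, let $F=F(u)$, $J=J(u)$, and let $d=-J^{-1}F$ be the exact Newton step. We study the algorithm of Reference 1. Operations other than the evaluations of $F$ and of the products are exact.

*Algorithm. One step of Newton–MF-GMRES(m)*

```
δ := 0;
repeat (at least ℓ ≥ 1 times and at most ℓ' times)
   δ₀ := δ;   r₀ := −F − Jδ₀ − σ₀;
   do κ ≤ m Arnoldi steps from v₁ = r₀/‖r₀‖,
      with Jv_k + σ_k in place of Jv_k;
   V := (v₁,…,v_κ);   Σ := (σ₁,…,σ_κ);
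   y := a minimizer of ‖r₀ − (JV + Σ)y‖;
   δ := δ₀ + Vy;
end repeat
u := u + δ;
```

The error $\sigma_0$ includes any error in the value of $F$. Each decision to continue a cycle or to start another may depend on the past, that is, on everything generated so far.

The equivalent residual of a cycle is $r=r_0-(JV+\Sigma)y$, and GMRES computes its norm $\rho$. The cycle is an exact GMRES cycle for the matrix $\tilde J=J+\Sigma V^{\mathrm T}$ [1, 2].

### 2.1. Assumptions on the perturbations

For $k\ge1$ we write $\sigma_k=n_k+b_k$ and set

$$B=(b_1,\dots,b_\kappa),\qquad \bar J=J+\sum_{k\le\kappa}n_kv_k^{\mathrm T}.$$

Since the $v_k$ are orthonormal,

$$\bar J(\delta-\delta_0)=r_0-r-By. \tag{2}$$

The first assumption concerns the zero-mean part.

**(H1)** There is a matrix $\Gamma\succeq0$, determined before the first Arnoldi product of the cycle, such that $\mathbb En_k=0$ and $\mathbb En_kn_k^{\mathrm T}\preceq\Gamma$ conditionally on the past. The matrix $C=J^{-1}\Gamma J^{-\mathrm T}$ satisfies $\operatorname{tr}C\le s$.

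The sharp constant needs a little more.

**(H1′)** We have $s<1$ and $\|C\|_F\le\omega$. Conditionally on the past, $\operatorname{Var}(n_k^{\mathrm T}An_k)\le L\operatorname{tr}((A\Gamma)^2)$ for every symmetric matrix $A$.

Gaussian errors satisfy the variance bound with $L=2$. One can always take $\omega=s$, and $\omega$ is much smaller when $C$ has many comparable leading eigenvalues. We treat two cases together. Given a parameter $\beta\ge1$ and a constant $c$, we put

$$\begin{array}{lll}\text{case I, (H1) only:}& s_0=0,& p=c\beta^2s,\\[2pt] \text{case II, (H1) and (H1′):}& s_0=s,& p=c\beta^4\omega^2.\end{array} \tag{3}$$

The next two assumptions replace the last two inequalities in (1). We call a cycle *regular* if $\bar J$ is non-singular and $\beta^2\|\bar J^{-1}\Gamma\bar J^{-\mathrm T}\|\le\frac14$.

**(H2)** Conditionally on the past, $\mathbb E\|J^{-1}\sigma_0\|^2\le(\chi\|\delta_0\|+\varepsilon_0)^2$.

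**(H3)** If the cycle is regular, then $r+By=f+f'$, where
$$\|\bar J^{-1}f\|\le\theta\|\bar J^{-1}r_0\|,\qquad f'f'^{\mathrm T}\preceq\beta^2\|y\|^2\,\Gamma .$$

The parameters $s,\omega,L,\beta,\chi,\varepsilon_0,\theta$ are non-negative deterministic numbers.

*Remark 1*

If $B=0$, then (H3) holds whenever the cycle reduces the error of its own equivalent linear system by the factor $\theta$.

There is also a sufficient stopping test. Suppose that

$$4BB^{\mathrm T}\preceq\beta^2\Gamma\quad\text{and the cycle ends with}\quad 4\rho^2\le\beta^2\lambda_{\min}(\Gamma)\|y\|^2. \tag{4}$$

Then $|x^{\mathrm T}(r+By)|\le\beta\|y\|(x^{\mathrm T}\Gamma x)^{1/2}$ for all $x$, so (H3) holds with $f=0$ and $\theta=0$.

If $m=N$ and the cycle runs until this test is met or the Arnoldi process terminates, the bound on $B$ alone implies (H3). Indeed, a regular cycle has $\|\bar J^{-1}B\|\le\frac14$. Hence $\tilde J=\bar J+BV^{\mathrm T}$ is non-singular, and termination gives $\rho=0$.

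### 2.2. Inverse of the perturbed Jacobian

In this subsection we condition on everything that precedes the first Arnoldi product. We use only that the $v_k$ are orthonormal, and that $v_k$ and the event $\{k\le\kappa\}$ are determined before $n_k$. Put $\mu_0=s_0/(1-s_0)$.

*Proposition 1*

Let $0<\varepsilon<1$. There is a constant $c$, depending only on $\varepsilon$ in case I and only on $\varepsilon,s,L$ in case II, and an event $G$ of probability at least $1-p$ with the following properties. On $G$ the matrix $\bar J$ is non-singular and $R=\bar J^{-1}J$ satisfies

$$\operatorname{tr}(RCR^{\mathrm T})\le\mu_0+\varepsilon,\qquad \beta^2\|RCR^{\mathrm T}\|_F\le\varepsilon^2. \tag{5}$$

For every fixed vector $x$,

$$\mathbb E[\|Rx\|^2;G]\le(1+\mu_0+\varepsilon)\|x\|^2,\qquad \mathbb E[\|(R-I)x\|^2;G]\le(\mu_0+\varepsilon)\|x\|^2. \tag{6}$$

The proof rests on two lemmas about a single Arnoldi step. Set $\mu=\mu_0+\varepsilon/2$ and define $g>0$ by $4g=\mu-(1+\mu)s_0$. We use a number $\eta\in(0,1]$ with $16\eta\mu\le g^2$, which will be taken small in terms of the same parameters as $c$. The constants $c_1,c_2$ below depend on those parameters, but not on $\eta$.

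Let $z_k=J^{-1}n_k$. These vectors satisfy the moment bounds of (H1), and in case II of (H1′), with $C$ in place of $\Gamma$. Starting from $R_0=I$, define

$$l_k=R_{k-1}^{\mathrm T}v_k,\quad \zeta_k=l_k^{\mathrm T}z_k,\quad w_k=l_k^{\mathrm T}Cl_k,\quad R_k=R_{k-1}(I-h_kz_kl_k^{\mathrm T}),$$

where $h_k=1/(1+\zeta_k)$ if $|\zeta_k|\le\frac12$ and $h_k=0$ otherwise. If no $|\zeta_k|$ exceeds $\frac12$, the Sherman–Morrison formula shows that $\bar J$ is non-singular and $R_\kappa=R$.

Our potential gives extra weight to the directions not yet visited. With $P_k=I-\sum_{j\le k}v_jv_j^{\mathrm T}$, let

$$S_k=R_k^{\mathrm T}(I+\mu P_k)R_k,\qquad T_k=C^{1/2}S_kC^{1/2},\qquad t_k=\|T_k\|_F .$$

In the two lemmas, expectations are conditional on the past of $n_k$. We write $S,T,t$ for the values at index $k-1$ and $l,z,\zeta,w,h$ for those at index $k$. Put

$$S^\circ=S-\mu ll^{\mathrm T}=R_{k-1}^{\mathrm T}(I+\mu P_k)R_{k-1},\qquad T^\circ=C^{1/2}S^\circ C^{1/2},\qquad X=z^{\mathrm T}S^\circ z .$$

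Then $ll^{\mathrm T}\preceq S^\circ\preceq S$, so that $w\le\|T^\circ\|_F\le t$ and $\mathbb EX\le\operatorname{tr}T$. Expanding the definition of $S_k$ gives

$$S_k=S+(h^2X-\mu)ll^{\mathrm T}-h(S^\circ zl^{\mathrm T}+lz^{\mathrm T}S^\circ). \tag{7}$$

We have $0\le h\le2$, $|h-1|\le2|\zeta|$ and $\mathbb E\zeta^2\le w$. Since $\mathbb Ez=0$, the Cauchy–Schwarz inequality gives, for every vector $a$,

$$|\mathbb E(h\,a^{\mathrm T}z)|=|\mathbb E((h-1)a^{\mathrm T}z)|\le2\sqrt w\,(a^{\mathrm T}Ca)^{1/2}. \tag{8}$$

*Lemma 1*

If $t\le\eta$, $\operatorname{tr}T\le\mu$ and $\mathbb E(h^2X)\le\mu-2g$, then for every $x$

$$\mathbb E\,x^{\mathrm T}S_kx\le(1+8\eta w/g)\,x^{\mathrm T}Sx-\tfrac32g\,(l^{\mathrm T}x)^2, \tag{9}$$

and $\mathbb E\operatorname{tr}T_k\le\operatorname{tr}T-gw$.

*Proof.* We have $x^{\mathrm T}S^\circ CS^\circ x\le\|T^\circ\|\,x^{\mathrm T}S^\circ x\le\eta\,x^{\mathrm T}Sx$. By (7) and (8),

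$$\mathbb E\,x^{\mathrm T}S_kx\le x^{\mathrm T}Sx-2g(l^{\mathrm T}x)^2+4|l^{\mathrm T}x|\,(\eta w\,x^{\mathrm T}Sx)^{1/2}.$$

The inequality $4ab\le ga^2/2+8b^2/g$ gives (9). Summing (9) over the columns $x$ of $C^{1/2}$ and using $8\eta\mu/g\le g/2$ gives the trace inequality. □

*Lemma 2*

In case II, let $t\le\eta$ and $\operatorname{tr}T\le\mu-3g$. If $\eta$ is small enough, then $\mathbb E(h^2X)\le\mu-2g$ and

$$\mathbb P(|\zeta|>\tfrac12)\le c_1w^2,\qquad \operatorname{Var}(\operatorname{tr}T_k)\le c_1wt^2,\qquad \mathbb Et_k^2\le(1+c_1w)t^2-4g^2w^2 .$$

*Proof.* The variance bound for the matrix $ll^{\mathrm T}$ gives $\mathbb E\zeta^4\le(L+1)w^2$, hence the probability estimate. For the matrix $S^\circ$ it gives $\operatorname{Var}X\le Lt^2$. Now

$$h^2X-\mathbb EX=h^2(X-\mathbb EX)+(h^2-1)\mathbb EX,\qquad |h^2-1|\le6|\zeta|,$$

so that

$$\operatorname{Var}(h^2X)\le\mathbb E(h^2X-\mathbb EX)^2\le32Lt^2+72\mu^2w. \tag{10}$$

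The right-hand side is at most $g^2$ for small $\eta$. Therefore $\mathbb E(h^2X)\le\mathbb EX+g\le\mu-2g$.

Let $a=C^{1/2}l$ and $a'=hC^{1/2}S^\circ z$, so that $\|a\|^2=w$. By (7), $T_k=\bar T+\Delta$, where

$$\bar T=T-(\mu-\mathbb E(h^2X))aa^{\mathrm T},\qquad \Delta=(h^2X-\mathbb E(h^2X))aa^{\mathrm T}-a'a^{\mathrm T}-aa'^{\mathrm T}.$$

Since $\bar T\succeq T^\circ\succeq0$ and $\mu-\mathbb E(h^2X)\ge2g$, we have $\|\bar T\|_F^2\le t^2-4g^2w^2$. Moreover, $\mathbb E\|a'\|^2\le4\|T^\circ\|_F^2\le4t^2$, and (8) gives $\|\mathbb Ea'\|\le2t\sqrt w$. From (10) and $w\le t\le1$ we get

$$\mathbb E\|\Delta\|_F^2\le2w^2\operatorname{Var}(h^2X)+32wt^2\le(64L+144\mu^2+32)\,wt^2,$$

$$|\operatorname{tr}(\bar T\,\mathbb E\Delta)|=2|a^{\mathrm T}\bar T\,\mathbb Ea'|\le4wt^2 .$$

These bounds give the estimate of $\mathbb Et_k^2$. Finally, $\Delta$ has rank at most two, so $\operatorname{Var}(\operatorname{tr}T_k)\le\mathbb E(\operatorname{tr}\Delta)^2\le2\mathbb E\|\Delta\|_F^2$. □

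*Proof of Proposition 1.* Let $A_k=\sum_{j\le k}w_j$. Let $Y_k$ be the martingale with $Y_0=0$ and increments $\operatorname{tr}T_k-\mathbb E[\operatorname{tr}T_k\mid\text{past}]$. We say that a failure occurs at index $k\ge0$ if

- in case I, $|\zeta_k|>\frac12$ or $\operatorname{tr}T_k>\eta$ or $A_k>1$;
- in case II, $|\zeta_k|>\frac12$ or $t_k>\eta$ or $|Y_k|>g$.

Here $\zeta_0=0$. Let $\kappa'$ be the index of the first failure, or $\kappa$ if there is none. All sums below run over $1\le k\le\kappa'$. Put $\bar A=1+\mu/g$.

1. In case I, at each step $k\le\kappa'$ we have $t\le\operatorname{tr}T\le\eta$ and $\mathbb E(h^2X)\le4\eta$. Thus Lemma 1 applies for small $\eta$, and
$$\mathbb E\operatorname{tr}T_{\kappa'}+g\,\mathbb EA_{\kappa'}\le\operatorname{tr}T_0\le(1+\mu)s .$$
The conditional probability that $|\zeta_k|>\frac12$ is at most $4w_k$. By Markov's inequality, the probability of a failure or of $\beta^2t_{\kappa'}>\varepsilon^2$ is at most $c\beta^2s$. Also $A_{\kappa'}\le2\le\bar A$.

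2. In case II, $\operatorname{tr}T_0\le\mu-4g$. By induction both lemmas apply at each step $k\le\kappa'$, because Lemma 1 at the earlier steps gives
$$\operatorname{tr}T_{k-1}\le\operatorname{tr}T_0+Y_{k-1}-gA_{k-1}\le\mu-3g-gA_{k-1}.$$
In particular $A_{\kappa'}\le\bar A$, and $\operatorname{tr}T_\kappa\le\mu$ if there is no failure. Multiply the last inequality of Lemma 2 by $e^{-(c_1+1)A_k}$, which is determined before $n_k$, and sum over $k$. This gives
$$\mathbb Et_{\kappa'}^2+\mathbb E\sum(w_kt_{k-1}^2+4g^2w_k^2)\le e^{(c_1+1)\bar A}(1+\mu)^2\omega^2 .$$
By Lemma 2, both $\mathbb EY_{\kappa'}^2$ and the probability that some $|\zeta_k|$ with $k\le\kappa'$ exceeds $\frac12$ are then $O(\omega^2)$. By Chebyshev's inequality, the probability of a failure or of $\beta^2t_{\kappa'}>\varepsilon^2$ is at most $c\beta^4\omega^2$.

3. In both cases let $G$ be the event that there is no failure and $\beta^2t_\kappa\le\varepsilon^2$. On $G$ we have $R_{\kappa'}=R$ and $\operatorname{tr}T_\kappa\le\mu$. The matrix $R_kCR_k^{\mathrm T}$ has the same eigenvalues as $C^{1/2}R_k^{\mathrm T}R_kC^{1/2}$, which is $\preceq T_k$. This proves (5).

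4. Let $\|x\|=1$. Multiplying (9) by $e^{-8\eta A_k/g}$, summing, and using $S_k\succeq R_k^{\mathrm T}R_k$, we obtain
$$\mathbb E\|R_{\kappa'}x\|^2+g\,\mathbb E\sum(l_k^{\mathrm T}x)^2\le e^{8\eta\bar A/g}(1+\mu). \tag{11}$$
Next, $x^{\mathrm T}(R_{\kappa'}-I)x=-\sum h_k(x^{\mathrm T}R_{k-1}z_k)(l_k^{\mathrm T}x)$, and $\|R_{k-1}CR_{k-1}^{\mathrm T}\|\le\eta$. By (8), the Cauchy–Schwarz inequality and (11),
$$|\mathbb E\,x^{\mathrm T}(R_{\kappa'}-I)x|\le2\sqrt\eta\;\mathbb E\sum\sqrt{w_k}\,|l_k^{\mathrm T}x|\le c_2\sqrt\eta .$$
Hence
$$\mathbb E\|(R_{\kappa'}-I)x\|^2=\mathbb E\|R_{\kappa'}x\|^2-1-2\,\mathbb E\,x^{\mathrm T}(R_{\kappa'}-I)x\le e^{8\eta\bar A/g}(1+\mu)-1+2c_2\sqrt\eta .$$
For small $\eta$, this inequality and (11) give (6). □

### 2.3. Impact of the perturbations on one cycle

*Proposition 2*

In either case of (3), assume (H2) and (H3), and let

$$\frac{\sqrt{s_0}+\theta}{\sqrt{1-s_0}}<q<1. \tag{12}$$

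There is a constant $c$, depending only on $\theta,q$ in case I and only on $\theta,q,s,L$ in case II, with the following property. Conditionally on the past of the cycle, there is an event $G$ of probability at least $1-p$ such that

$$\mathbb E[\|\delta-d\|^2;G]^{1/2}\le q\|\delta_0-d\|+2(\chi\|\delta_0\|+\varepsilon_0).$$

*Proof.* By (12) we can choose $\varepsilon\le\frac12$ with

$$\sqrt{\mu_0+\varepsilon}+(\theta+4\varepsilon)\sqrt{1+\mu_0+\varepsilon}\le q .$$

Take $G$ from Proposition 1 and let $x=J^{-1}r_0=d-\delta_0-J^{-1}\sigma_0$, so that $\bar J^{-1}r_0=Rx$. Since $RCR^{\mathrm T}=\bar J^{-1}\Gamma\bar J^{-\mathrm T}$, (5) shows that on $G$ the cycle is regular and $\|\bar J^{-1}f'\|\le\varepsilon\|y\|$.

By (2), $\|y\|\le(1+\theta)\|Rx\|+\varepsilon\|y\|$, so $\|y\|\le4\|Rx\|$. Again by (2),

$$\delta-d=(R-I)x-\bar J^{-1}(f+f')-J^{-1}\sigma_0,$$

and the middle term has norm at most $(\theta+4\varepsilon)\|Rx\|$.

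Conditionally on everything before the first Arnoldi product, (6) bounds the root mean square of $\|\delta-d\|\mathbf 1_G$ by

$$q\|x\|+\|J^{-1}\sigma_0\|\le q\|\delta_0-d\|+2\|J^{-1}\sigma_0\| .$$

We conclude by (H2) and Minkowski's inequality. □

## 3. CONVERGENCE ANALYSIS

We denote the Newton iterates by $u_i$ and their errors by $e_i=u_i-u_*$.

### 3.1. Local convergence

*Theorem 1*

Let $F$ be continuously differentiable near the closed ball $U$ of centre $u_*$ and radius $\alpha$. Assume that $F(u_*)=0$, $\|J(u_*)^{-1}\|=M_1<\infty$ and $J\in\mathrm{Lip}_\gamma(U)$.

Assume that all cycles at iterates in $U$ satisfy (H1)–(H3), and also (H1′) in case II. Let $q$ satisfy (12), and let $p$ be given by (3) with the constant of Proposition 2, which is independent of $m$, $N$ and $F$. Suppose that $q_1=q+2\chi<1$, put

$$H=\frac{2(1+\sqrt{\ell'-\ell})}{1-q_1},\qquad \lambda_0=q_1^{\ell}+H\chi,$$

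and suppose that $\lambda=\lambda_0+2\gamma M_1\alpha<1$.

Then, conditionally on the past up to an iterate $u_i\in U$, there is an event $G_i$ of probability at least $1-\ell'p$ such that

$$\mathbb E[\|e_{i+1}\|^2;G_i]^{1/2}\le\lambda_0\|e_i\|+2\gamma M_1\|e_i\|^2+H\varepsilon_0\le\lambda\|e_i\|+H\varepsilon_0. \tag{13}$$

*Proof.*

1. Let $G_i$ be the event that every cycle performed falls in its event $G$ of Proposition 2. Its probability is at least $1-\ell'p$. Let $X_j$ be $\|\delta-d\|$ after $j$ cycles if their $j$ events all occur, and zero otherwise. Thus $X_0=\|d\|$. Put $D=2(\chi\|d\|+\varepsilon_0)$. If cycle $j$ is performed, Proposition 2 and convexity give
$$\mathbb E[X_j^2\mid\text{past}]\le(q_1X_{j-1}+D)^2\le X_{j-1}^2+\frac{D^2}{1-q_1}.$$
The first inequality yields $(\mathbb EX_\ell^2)^{1/2}\le q_1^\ell\|d\|+D/(1-q_1)$. By the second, each optional cycle adds at most $D^2/(1-q_1)$ to the mean square. The final step $\delta$ therefore satisfies
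$$\mathbb E[\|\delta-d\|^2;G_i]^{1/2}\le\lambda_0\|d\|+H\varepsilon_0. \tag{14}$$

2. Since $\gamma M_1\alpha<\frac12$, we have $\|J(u_i)^{-1}\|\le2M_1$. The Taylor remainder of $F$ is at most $\gamma\|e_i\|^2/2$, so $\|e_i+d\|\le\gamma M_1\|e_i\|^2$. Now write $e_{i+1}=(e_i+d)+(\delta-d)$. Then (14), the bound $\|d\|\le\|e_i\|+\gamma M_1\|e_i\|^2$ and $\lambda_0<1$ give (13). □

In $\lambda_0$, the factor $q_1$, which contains the Arnoldi errors, is raised to the power $\ell$. The restart error also contributes the term $H\chi$, which further cycles do not reduce. This agrees with the use of a more accurate product at each restart, recommended in References 1 and 15.

We now iterate (13), first over finitely many steps and then over all steps.

*Corollary 1*

Under the assumptions of Theorem 1, let $u_0\in U$ and $E_n=\lambda^n\|e_0\|+H\varepsilon_0/(1-\lambda)$. For each $n$ there is an event $\Omega_n$ such that

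$$\mathbb E[\|e_n\|^2;\Omega_n]\le E_n^2,\qquad \mathbb P(\Omega_n)\ge1-n\ell'p-\alpha^{-2}\sum_{0<i<n}E_i^2 .$$

*Proof.* Let $\Omega_n$ be the event that $u_i\in U$ and $G_i$ occurs for all $i<n$. The first bound follows from (13) by induction. By Chebyshev's inequality, $\Omega_i\cap\{u_i\notin U\}$ has probability at most $E_i^2/\alpha^2$. This gives the second bound. □

*Corollary 2*

Under the same assumptions, let $\varepsilon_0=0$, $M=\sup_U\|J\|$ and $\Lambda\ge2M_1$. Suppose that any Newton step longer than $\Lambda\|F(u_i)\|$ is shortened to that length. If $0<a\le2$ and $0<\lambda'<1$ satisfy

$$\lambda^a+\ell'p\,(1+\Lambda M)^a\le\lambda'^{\,a},$$

then with probability at least $1-(\|e_0\|/\alpha)^a$ we have $\|e_n\|\le\alpha\lambda'^{\,n}$ for all $n$.

*Proof.* Shortening is the projection onto a ball containing $d$. It does not increase $\|\delta-d\|$, so (14) and (13) remain true. It also ensures that $\|e_{i+1}\|\le(1+\Lambda M)\|e_i\|$ outside $G_i$.

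By Jensen's inequality, $(\|e_n\|/\lambda'^{\,n})^a$, stopped when $u_n$ leaves $U$, is a non-negative supermartingale. The maximal inequality bounds the probability that it ever reaches $\alpha^a$ by $(\|e_0\|/\alpha)^a$. □

With $a=1/\log(1+\Lambda M)$, a suitable $\lambda'$ exists as soon as $3\ell'p<1-\lambda^a$. Thus the errors in the products need not decrease during the iteration, and the condition number enters this requirement only through its logarithm.

*Remark 2*

Take $\Gamma=0$ and $s=0$, so that $\bar J=J$ and $p=0$. The proof then uses only identity (2). A whole call of restarted GMRES can be treated as one cycle with $\delta_0=\sigma_0=0$ and $f=-F-J\delta$. Assumption (H3) becomes the affine invariant condition $\|\delta-d\|\le\theta\|d\|$ of Reference 4.

Under the assumptions of Reference 1 we have $\|\tilde J^{-1}\|\le2M_1$, $\|F\|\le M\min(\alpha,\|d\|)$ and

$$\delta-d=-\tilde J^{-1}[(\tilde J-J)d+(\tilde F-F)+r].$$

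By (1), the condition holds with $\theta=6M_1M\alpha<1$. We recover the linear convergence of Reference 1, in a possibly smaller ball.

### 3.2. Sharpness of the threshold

In case II with $\theta=\chi=0$, Theorem 1 allows any factor $q<1$ above $\sqrt{s/(1-s)}$, and so applies for every $s<\frac12$. We show that neither the factor nor the threshold can be improved.

*Theorem 2*

Fix $s\in(0,1)$. Let $F$ be affine with non-singular Jacobian, $\sigma_0=0$ and $B=0$. Let the $n_k$ be independent centred Gaussian vectors of covariance $\Gamma$, with $\operatorname{tr}C=s$. Perform one cycle with $m=N$, until $\rho=0$. Then

$$\frac{\|e_1\|^2}{\|e_0\|^2}\longrightarrow\frac{s}{1-s}\quad\text{in probability as }\|C\|_F\to0,$$

uniformly in $N$, $J$, $\Gamma$ and $e_0\ne0$.

*Proof.*

1. Let $W$ be an $N\times N$ matrix of independent standard Gaussian entries. If $v_k$ is a unit vector orthogonal to $v_1,\dots,v_{k-1}$ and determined by $Wv_1,\dots,Wv_{k-1}$, then $Wv_k$ is standard Gaussian and independent of these vectors. The cycle therefore has the law of exact GMRES for $J+\Gamma^{1/2}W$, which is almost surely non-singular. Hence we may write $e_1=(I-R)e_0$, where $R=(I+Z)^{-1}$ and $Z=J^{-1}\Gamma^{1/2}W$. Let $\varphi=\operatorname{tr}(RCR^{\mathrm T})$. Below, $o(1)$ denotes a quantity tending to zero in probability, uniformly in the data. Proposition 1, applied to a fixed orthonormal basis with $\beta=1$ and arbitrary $\varepsilon$, gives $\varphi\le s/(1-s)+o(1)$.

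2. Fix a unit vector $x$. Put $R'=(I+Z(I-xx^{\mathrm T}))^{-1}$ and $C'=R'CR'^{\mathrm T}$. By (5) for a basis of $x^\perp$, we have $\operatorname{tr}C'\le s/(1-s)+o(1)$ and $\|C'\|_F=o(1)$. Given $R'$, the vector $z'=R'Zx$ is centred Gaussian with covariance $C'$. Thus $\|z'\|^2=\operatorname{tr}C'+o(1)$ and $x^{\mathrm T}z'=o(1)$. Moreover,
$$R=\Big(I-\frac{z'x^{\mathrm T}}{1+x^{\mathrm T}z'}\Big)R',\qquad R'x=x .$$
It follows that
$$\|(R-R')C^{1/2}\|_F=\frac{\|z'\|\,(x^{\mathrm T}C'x)^{1/2}}{|1+x^{\mathrm T}z'|}=o(1),$$
so $\varphi=\operatorname{tr}C'+o(1)$. Therefore, uniformly in the fixed vector $x$,
$$\|(I-R)x\|^2=\varphi+o(1),\qquad \|Rx\|^2=1+\varphi+o(1). \tag{15}$$

3. Let $x_j$ be an orthonormal basis of eigenvectors of $C$, with eigenvalues $s_j$. Then $\sum s_j=s$ and $\varphi=\sum s_j\|Rx_j\|^2$. Fix $\varepsilon\in(0,s)$. By (15), the sum of those $s_j$ for which $\|Rx_j\|^2<1+\varphi-\varepsilon$ tends to zero in expectation. With probability tending to one we thus have
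$$\varphi\ge(s-\varepsilon)(1+\varphi-\varepsilon).$$
Since $\varepsilon$ is arbitrary, step 1 gives $\varphi=s/(1-s)+o(1)$. It remains to apply (15) to $x=e_0/\|e_0\|$. □

For $\frac12<s<1$, the error in this setting grows geometrically over any fixed number of Newton steps, with probability tending to one.

For the same Gaussian errors, the components of the $z_k$ along a leading eigenvector of $C$ are independent with variance $\|C\|$. After $\kappa$ steps, $\|J^{-1}(\tilde J-J)\|$ is therefore typically at least of order $(\kappa\|C\|)^{1/2}$. This is unbounded in $\kappa$ for fixed $s$ and $\omega$, so Theorem 1 does not follow from a bound on that norm.

## 4. APPROXIMATION OF THE JACOBIAN BY FINITE DIFFERENCES

We now check the assumptions for functions of the kind produced by a space discretization. We say that $F$ has *stencil width* $K$ if:

- each component $F_j$ depends only on the variables in a set $I_j$ with at most $K$ elements;
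- each variable belongs to at most $K$ of these sets;
- each gradient $\nabla F_j$ is $\gamma_0$-Lipschitz on $\mathbb R^N$.

The Taylor remainders then satisfy

$$|F_j(u+\xi)-F_j(u)-\nabla F_j(u)^{\mathrm T}\xi|\le\frac{\gamma_0}2\sum_{i\in I_j}\xi_i^2. \tag{16}$$

The computed value of $F$ is denoted by $\hat F$. We write $\|A\|_4=\|AA^{\mathrm T}\|_F^{1/2}$, so that $\|A\|\le\|A\|_4\le\|A\|_F$. When Theorem 1 is applied, bounds involving $J^{-1}$ are taken uniformly over $U$.

### 4.1. Centred scheme with random evaluation errors

For a unit vector $v$ we use

$$Jv\approx\frac{\hat F(u+\tau v)-\hat F(u-\tau v)}{2\tau}. \tag{17}$$

Assume that, given the past, the components of each evaluation error are independent and centred. Assume that they have variance at most $\varepsilon_F^2$ and fourth moment at most $L_0\varepsilon_F^4$, with $L_0\ge1$, and that the two errors in (17) are independent of each other.

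*Proposition 3*

Let $F$ have stencil width $K$. Let $n_k$ be the contribution of the evaluation errors to (17) and $b_k$ the truncation error. Then the moment bounds in (H1) and (H1′) hold with

$$\Gamma=\nu^2I,\qquad \nu=\frac{\varepsilon_F}{\sqrt2\,\tau},\qquad L=\frac{L_0+3}2 .$$

Moreover, $\|B\|\le K\gamma_0\tau/2$ for every cycle length.

*Proof.* The components $n^j$ of $n=n_k$ are independent and centred, with second moments at most $\nu^2$ and fourth moments at most $L\nu^4$. Hence

$$\operatorname{Var}(n^{\mathrm T}An)=\sum_jA_{jj}^2\operatorname{Var}((n^j)^2)+2\sum_{i\ne j}A_{ij}^2\,\mathbb E(n^i)^2\,\mathbb E(n^j)^2\le L\nu^4\|A\|_F^2 .$$

By (16), $|B_{jk}|\le\frac12\gamma_0\tau\sum_{i\in I_j}V_{ik}^2$. All rows and columns of $V$ have norm at most one. Thus all absolute row and column sums of $B$ are at most $K\gamma_0\tau/2$, and we conclude by $\|B\|^2\le\|B\|_1\|B\|_\infty$. □

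The condition $s<\frac12$ now reads

$$\tau>\varepsilon_F\|J^{-1}\|_F .$$

Consider one unrestarted cycle per Newton step, stopped by the test in (4) with $\beta=\max(1,K\gamma_0\tau/\nu)$. By Remark 1, Theorem 1 applies in case II with

$$\theta=\chi=0,\qquad \varepsilon_0=\varepsilon_F\|J^{-1}\|_F,\qquad p=c\,\big(\max(\nu,K\gamma_0\tau)\,\|J^{-1}\|_4\big)^4 .$$

Take $\tau$ to be a large constant multiple of $\varepsilon_F\|J^{-1}\|_F$. Any prescribed $q,p\in(0,1)$ are then reached as soon as

$$K\gamma_0\,\varepsilon_F\,\|J^{-1}\|_F\,\|J^{-1}\|_4$$

is below a constant depending only on $q,p,L_0$.

The column-by-column estimate of Reference 1 requires instead that $M_1\sqrt m\,(\gamma\tau+\varepsilon_F\sqrt N/\tau)$ be small, and hence that $m\sqrt N\,\gamma\varepsilon_FM_1^2$ be small. Suppose that $K\gamma_0$ is comparable to $\gamma$ and that $\|J^{-1}\|_F$ is comparable to $M_1$, as it is for the five-point Laplacian on a square. The admissible evaluation error then grows by a factor of order $m\sqrt N$. For well-conditioned Jacobians and short cycles, the older condition can be the less restrictive one.

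### 4.2. Randomized scheme with deterministic evaluation errors

When $\hat F$ is a fixed function, (H1) can be enforced by a variant of Gaussian smoothing [16]. Fix $a>0$. For each product, draw a centred Gaussian vector $\xi$ of covariance $a^2I$. Independently, let $\tau$ be $a$ times the norm of a standard Gaussian vector in $\mathbb R^3$. With $\xi'=\xi-(v^{\mathrm T}\xi)v$, use

$$Jv\approx\frac{\hat F(u+\xi'+\tau v)-\hat F(u+\xi'-\tau v)}{2\tau}. \tag{18}$$

*Proposition 4*

Let $\hat F$ be measurable with $\mathbb E\|\hat F(u+\xi)\|^2<\infty$, and let $\Gamma=a^{-2}\operatorname{Cov}(\hat F(u+\xi)-J\xi)$. The errors of (18) can be split so that the moment bounds in (H1) hold and $BB^{\mathrm T}\preceq\Gamma$.

If $F$ has stencil width $K$ and $\|J^{-1}(\hat F(x)-F(x))\|\le\varepsilon_*$ for all $x$, then

$$(\operatorname{tr}C)^{1/2}\le\frac{\varepsilon_*}a+K^2\gamma_0\,a\,\|J^{-1}\|_F .$$

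*Proof.* Let $\psi(\xi)=\hat F(u+\xi)-J\xi-\mathbb E\hat F(u+\xi)$. The error of (18) is

$$\sigma=\frac{\psi(\xi'+\tau v)-\psi(\xi'-\tau v)}{2\tau},$$

which is even in $\tau$. If we give $\tau$ a random sign, its law has density $t^2/a^2$ with respect to the law of $t=v^{\mathrm T}\xi$. Put $\psi_\pm=\psi(\xi'\pm tv)$. Each of these vectors has the law of $\psi(\xi)$. Therefore

$$\mathbb E\sigma=\frac{\mathbb E[t(\psi_+-\psi_-)]}{2a^2}=Qv,\qquad Q=a^{-2}\,\mathbb E[\psi(\xi)\xi^{\mathrm T}],$$

$$\mathbb E\sigma\sigma^{\mathrm T}=\frac{\mathbb E[(\psi_+-\psi_-)(\psi_+-\psi_-)^{\mathrm T}]}{4a^2}\preceq\Gamma .$$

Take $b_k=Qv_k$ and $n_k=\sigma_k-b_k$. The variables $\xi_i/a$ are orthonormal in $L^2$, so Bessel's inequality gives $QQ^{\mathrm T}\preceq\Gamma$. Hence $BB^{\mathrm T}=QVV^{\mathrm T}Q^{\mathrm T}\preceq\Gamma$.

For the last statement, $\psi$ is the sum of the centred evaluation error and the centred Taylor remainder. After multiplication by $J^{-1}$, the first has root mean square at most $\varepsilon_*$. By (16), each component of the second has variance at most $K^2\gamma_0^2a^4$, and it is correlated with at most $K^2$ components. Its covariance matrix is thus $\preceq K^4\gamma_0^2a^4I$. Minkowski's inequality gives the result. □

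The best choice of $a$ gives $s=4K^2\gamma_0\varepsilon_*\|J^{-1}\|_F$. For one unrestarted cycle per step, Theorem 1 applies in case I with $\beta=2$, $\theta=\chi=0$ and $\varepsilon_0=\varepsilon_*$. To obtain a computable test, choose $\nu>0$ and replace $\Gamma$ by $\Gamma+\nu^2I$. The cycle may then be stopped when $\rho\le\nu\|y\|$, at the price of adding $\nu^2\|J^{-1}\|_F^2$ to $s$. These conditions do not involve $m$ and make no probabilistic assumption on the evaluation errors.

## 5. CONCLUSIONS

We extended the local convergence theory of matrix-free Newton–GMRES to zero-mean errors whose accumulated norm may be arbitrarily large. Under (H1)–(H3), the contraction factor and the exceptional probability are controlled independently of the Krylov dimension and the problem size. Under (H1′), for accurate cycles and in the limit $\omega\to0$, the factor $\sqrt{s/(1-s)}$ and the threshold $s=\frac12$ are sharp.

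We have not optimized the constant in the exceptional probability, and we report no numerical experiments. We proved (H3) for unrestarted cycles with a small arbitrary error part. Deriving it for short cycles from properties of the Jacobian alone remains open.
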